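# Robust Inference in the High Dimensional Clustered Linear Model without Strict Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few regressors, cluster-robust inference only needs each error to have mean zero given its own regressors. Its extensions to many controls need the controls to be strictly exogenous, which rules out lagged outcomes, feedback and spillovers. We show that, without this requirement, the limit on the number of controls $k$ is the number of clusters $G$. For $k\le\kappa G$ with any $\kappa<1$, we construct an asymptotically normal estimator and a consistent standard error. Cluster sizes and nuisance coefficients are unrestricted, and no leverage bound is imposed. In panels with $T$ periods and predetermined regressors the rate is $\sqrt{GT}$. When $k/G\to0$, the estimator is as precise as if the controls had been partialled out in the population. The range is sharp: for every fixed cluster size, root-$G$ estimation is impossible when $k/G\to1$, and consistent estimation is impossible when $k\ge G$.

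## 1 Introduction

Consider a linear regression on $G$ independent clusters. When the number of regressors is fixed, OLS with the standard error of Liang and Zeger (1986) is valid under *contemporaneous exogeneity*: each error has mean zero given the regressors of the same observation. The error may be correlated with other regressors in its cluster (Pepe and Anderson, 1994). Applications rely on this whenever they control for lagged outcomes, for variables that respond to past shocks, or for characteristics that spill over to peers.

Cattaneo, Jansson and Newey (2018), CJN hereafter, allow the number of controls to be proportional to the sample size when errors are uncorrelated. Kline, Saggio and Sølvsten (2020) and Jochmans (2022) develop leave-out variance estimators in that setting. Ng (2022) extends the theory to clusters with a leave-cluster-out crossfit (LCOC) estimator. Other extensions include D'Adamo (2019), Kolesár, Min, Wang and Zhang (2026), and Jing and Mikusheva (2026).

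These extensions assume *strict exogeneity*: each error has mean zero given all regressors in the sample. The two conditions coincide for independent observations, but under clustering the second is much stronger. The closest work to ours is Mikusheva, Sølvsten and Jing (2026), who relax it for the regressor of interest while keeping the controls strictly exogenous. Mikusheva and Sølvsten (2025) treat time series with structured linear feedback. We know of no inference method for clustered data that allows a proportional number of non-sparse controls, all subject to arbitrary feedback.

This paper gives such a method and shows that its range cannot be extended. We draw at most one observation from each cluster, partial out the controls in that subsample, and average the resulting estimating equation over draws. Drawing one observation per cluster is the within-cluster resampling of Hoffman, Sen and Weinberg (2001); see also Follmann, Proschan and Leifer (2003). Averaging over subsamples is subagging (Bühlmann and Yu, 2002). The estimating equation is easily seen to be centered. The difficulty is its distribution, since we cannot condition on the regressors, and Hoeffding components of every order can contribute to its variance.

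Our main theorem derives asymptotic normality from a single design condition, a law of large numbers for the first-stage residual sum of squares. The key step uses the fact that annihilator matrices increase as observations are added. We combine it with a Stein argument in the spirit of Chatterjee's (2009) second order Poincaré inequalities. The standard errors build on the Hoeffding analysis of the jackknife (Efron and Stein, 1981; Houdré, 1997) and on the use of disjoint subsamples by Wang and Lindsay (2014).

Section 2 shows how existing procedures fail. Section 3 gives the framework and the main results. Section 4 verifies the assumptions for $k\le\kappa G$ and states the matching impossibility result. Section 5 concludes. All proofs are in the appendix.

## 2 Bias without Strict Exogeneity

### 2.1 OLS Estimator

The $n$ observations are divided into clusters $g=1,\dots,G$ of sizes $n_g$, and

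$$y_i=x_i\beta+w_i'\gamma+u_i,\qquad z_i=(x_i,w_i')',\tag{1}$$

where $x_i$ is scalar and $w_i\in\mathbb R^k$. With $M$ the annihilator of the controls, $\hat\beta_{\rm OLS}=x'My/x'Mx$. Ng (2022) estimates the variance of $x'Mu$ by

$$\hat V_{\rm LCOC}=\sum_g\{(Mx)_g'y_g\}\{(Mx)_g'\hat u_{g,-g}\},$$

where $\hat u_{g,-g}$ contains the residuals of cluster $g$ from the regression that omits it.

### 2.2 Bias of OLS and of the LCOC Variance

Take i.i.d. clusters with two periods. Let $u_{g1},u_{g2}$ be standard normal and $x_{g1}$ a fair random sign, all independent. Set $x_{g2}=(1+x_{g1})u_{g1}$, so that the regressor responds to the previous shock.

**Theorem 2.1.**

(i) *If $w_{g1}=w_{g2}\sim N(0,I_k)$ is independent of the other variables and $k\le G$, then*
$$\hat\beta_{\rm OLS}-\beta=-\frac{k}{6G-3k}+O_p(G^{-1/2}).$$

(ii) *If the only control is an intercept and $\beta=0$, then $G^{-1/2}x'Mu\to_dN(0,3)$, but $\hat V_{\rm LCOC}/G\to_p3+\gamma$.*

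Part (i) is a bias of the Nickell (1981) type; compare Lemma 1 of Mikusheva, Sølvsten and Jing (2026). Once $k/\sqrt G\to\infty$, every interval of length $O_p(G^{-1/2})$ centered at OLS has coverage tending to zero. Part (ii) shows that the crossfit variance can have any limit even with one control. We therefore need both a new estimator and a new standard error.

## 3 General Framework

Limits are taken as $G\to\infty$. The distribution of the data, including $k$, $\gamma$ and the possibly random cluster sizes, may change arbitrarily with $G$. Write $D_g$ for the data of cluster $g$ and $D$ for all the data. The letters $c,C$ denote positive constants that do not depend on $G$.

Fix $p\in(0,1)$. From each cluster draw a *representative* $(y_g^*,z_g^*,u_g^*)$ uniformly at random. Independently, form a set $A$ by including each cluster with probability $p$. Let $M_A$ be the orthogonal projection of $\mathbb R^G$ onto

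$$\Big\{a:\ a_g=0\text{ for }g\notin A,\ \ \sum_ga_gw_g^*=0\Big\}.$$

This is the annihilator of the controls in the subsample, padded with zeros. Define

$$\hat v=M_Ax^*,\qquad R=\|\hat v\|^2,\qquad \bar R=ER,$$

and let $E^*$ denote expectation over the draws, given $D$.

**Definition 3.1 (One-per-cluster estimator).** With $\Gamma=E^*R$,
$$\hat\beta=E^*[\hat v'y^*]/\Gamma .$$

Every $\hat v$ is orthogonal to the controls. Hence, whenever $\Gamma>0$,

$$\hat\beta-\beta=U/\Gamma,\qquad U=E^*[\hat v'u^*],$$

whatever the value of $\gamma$. We write $\sigma^2=EU^2$ and $m_g(f)=n_g^{-1}\sum_{i\in g}f(z_i)u_i$.

**Assumption 1.** *The clusters are independent, $Eu_g^{*2}<\infty$, and $E[u_g^*\mid z_g^*]=0$.*

The last condition holds if $E[u_i\mid z_i,n_g]=0$ for all $i\in g$. It does not restrict the relation between $u_i$ and the other observations of its cluster.

**Assumption 2.** *There is a number $\rho=\rho_G>0$ such that, for every $g$ and every measurable $f$,*
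$$E\,m_g(f)^2\le\rho\,Ef(z_g^*)^2,\qquad E\,m_g(f)^4\le\rho^2Ef(z_g^*)^4 .$$

The number $\rho$ measures the gain from averaging within a cluster. If $E[u_g^{*4}\mid z_g^*]\le C$, Jensen's inequality gives $\rho=\sqrt C$ for any cluster sizes and any dependence. Suppose instead that $n_g=T$ and that, given current regressors and the past, each error has mean zero and a bounded fourth moment. We then call the regressors *predetermined*, and Burkholder's inequality gives $\rho=C/T$.

**Assumption 3.** *$0<\bar R<\infty$ and $\epsilon:=\operatorname{Var}(R)^{1/2}/\bar R\to0$.*

This is our only condition on the design. By the Efron–Stein inequality it holds if $E\sum_g\hat v_g^4/(M_A)_{gg}^2=o(\bar R^2)$, with $0/0=0$. That is a mean-square version of the usual negligibility and leverage conditions. Section 4 verifies Assumption 3 without a leverage bound.

**Assumption 4.** *$\sigma^2\ge c\rho\bar R$.*

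This says that $\rho$ has the right order. It replaces the usual lower bound on the eigenvalues of the error covariance matrix.

### 3.1 Theoretical Results

**Theorem 3.1 (Centering).** *Under Assumptions 1 and 2, if $\bar R<\infty$, then $EU=0$ and $\sigma^2\le\frac p{1-p}\rho\bar R$.*

**Theorem 3.2 (Asymptotic normality).** *Under Assumptions 1–4, $\Gamma/\bar R\to_p1$ and*
$$\Gamma(\hat\beta-\beta)/\sigma\to_dN(0,1).$$
*In particular, $\hat\beta-\beta=O_p\big((\rho/\bar R)^{1/2}\big)$.*

To estimate $\sigma^2$ we perturb the inclusion probabilities. For $\pi\in[0,1]^G$, let $E^*_\pi$ denote $E^*$ when cluster $g$ is included with probability $\pi_g$, and put

$$S_b(\pi)=E^*_\pi[\hat v'(y^*-x^*b)].$$

Let $\pi[s]$ have i.i.d. entries, independent of $D$, equal to $p(1+s)$ with probability $1/(1+s)$ and to zero otherwise. The function

$$\Phi_b(s)=\operatorname{Var}\big(S_b(\pi[s])\mid D\big)$$

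is observable. It measures how the score responds when a fraction of the clusters is deleted. Like $\hat\beta$, it is a finite average over subsample regressions and can be evaluated by simulation.

**Definition 3.2 (Variance estimators).** Fix $0<s_0<1/p-1$. Let $\hat\sigma^2=\sum_{d=1}^G\hat\tau_d$, where $\hat\tau$ minimizes

$$\int_0^{s_0}\Big[\Phi_{\hat\beta}(s)-\sum_{d=1}^G\tau_d\{(1+s)^d-1\}\Big]^2ds\qquad\text{over }\tau\in[0,\infty)^G.$$

When $p<1/2$, also let
$$\tilde\sigma^2(b)=-\operatorname{Cov}\big(S_b(\pi[1]),\,S_b(2p\mathbf 1-\pi[1])\mid D\big).$$

The first estimator is nonnegative and needs no tuning sequence. The second compares complementary random halves of the clusters. Neither depends on $\gamma$.

**Theorem 3.3 (Unbiasedness and consistency).** *Suppose Assumptions 1–4 hold.*

(i) *If the clusters are identically distributed, then for every $p\in(0,1)$,*
$$\hat\sigma^2/\sigma^2\to_p1\qquad\text{and}\qquad\Gamma(\hat\beta-\beta)/\hat\sigma\to_dN(0,1).$$

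(ii) *If $p<1/2$, then $E\tilde\sigma^2(\beta)=\sigma^2$ and $\tilde\sigma^2(\hat\beta)/\sigma^2\to_p1$. The clusters need not be identically distributed.*

## 4 The Number of Controls

### 4.1 Fewer Controls than Clusters

For a nonrandom vector $\alpha$, write the auxiliary model as

$$x_i=w_i'\alpha+v_i,\qquad Q_g=E[v_g^*\mid w_g^*],\qquad V_g=v_g^*-Q_g .$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $k\le\kappa G$ for a constant $\kappa<p$. Suppose that $Ev_g^{*4}\le C$ and $E[V_g^2\mid w_g^*]\ge c$, and that one of the following holds:*

- (L) *$G^{-1}\sum_gEQ_g^2\to0$ and $E[V_g^4\mid w_g^*]\le C$.*
- (N) *$\sum_gE[w_g^*v_g^*]=0$, $E(b'w_g^*)^4\le C\|b\|^4$ for all $b$, and $1/\lambda_{\min}(G^{-1}\sum_{g\in A}w_g^*w_g^{*\prime})=O_p(1)$.*

*Then:*

(i) *$cG\le\bar R\le CG$, and Assumption 3 holds.*

(ii) *Assumption 4 holds if $E\,m_g(f)^2\ge c\rho Ef(z_g^*)^2$ for all $g$ and all square integrable $f$.*

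(iii) *If $k/G\to0$, then*
$$\hat\beta-\beta=\frac{\sum_gn_g^{-1}\sum_{i\in g}v_iu_i}{\sum_gEv_g^{*2}}+o_p\big(\sqrt{\rho/G}\big).$$

Condition (L) corresponds to CJN's case $\chi_n=o(1)$. It covers randomized treatments, saturated dummies and series approximations, with no moment, rank or leverage condition on the controls. Condition (N) allows a nonlinear first stage. Its conditions on the controls hold, for example, for standard normal controls and every $\kappa<p$.

The condition in (ii) holds with $\rho$ constant for bounded clusters whose error covariance matrix, given the cluster's regressors, is bounded below. It holds with $\rho=C/T$ for predetermined regressors if the conditional error variances are bounded below. For i.i.d. panels of the latter kind, the interval $\hat\beta\pm1.96\,\hat\sigma/\Gamma$ is therefore asymptotically exact and has length of order $(GT)^{-1/2}$. This is true for every $\kappa<1$, on choosing $p>\kappa$, and with no restriction on $T$.

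Part (iii) is the expansion of least squares, weighted by $1/n_g$, with the controls partialled out in the population. For equal cluster sizes it is the fixed-$k$ expansion of OLS, so subsampling costs nothing to first order. For fixed $k$, an equivalence of this kind is due to Williamson, Datta and Satten (2003).

### 4.2 As Many Controls as Clusters

Let $\mathcal P(T,k)$ be the class of models (1) with i.i.d. centered Gaussian clusters of size $T$ such that:

- $z_{gt}$ has the same law for all $t$ and is independent of $u_{gt}$;
- $\operatorname{Var}(x_{gt})=1$, $\operatorname{Var}(x_{gt}\mid w_{gt})\ge1/2$ and $\operatorname{Var}(y_{gt})\le3$;
- the covariance matrix of a cluster's errors, given its regressors, is at least $I_T$.

**Theorem 4.2 (Impossibility).** *For each $T\ge2$ there is $c_T>0$ such that, for all $G,k\ge1$ and every estimator $\check\beta$,*
$$\sup_{\mathcal P(T,k)}P\Big(|\check\beta-\beta|\ge\frac{c_T}{\sqrt{\max(G-k,1)}}\Big)\ge\frac14 .$$

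This rate is attained: when $G-k\ge3$, OLS on the first period has mean squared error at most $6/(G-k-2)$.

The class satisfies (L) and the condition in Theorem 4.1(ii). So if $k/G\to\kappa$, uniformly root-$G$ estimation over $\mathcal P(T,k)$ is possible if and only if $\kappa<1$, and in that case Theorem 3.3 gives asymptotically exact inference.

At $k=G$ no uniformly consistent estimator exists. Yet $k/n=1/T$ can be arbitrarily small, and in the models used in the proof every observation has leverage $1/T$ in the controls.

## 5 Conclusion

Under contemporaneous exogeneity, the number of controls must be compared with the number of clusters. Whenever their ratio stays below one, the one-per-cluster estimator gives asymptotically exact inference under the conditions of Theorems 3.3 and 4.1. Once there are as many controls as clusters, as with cluster fixed effects, stronger assumptions are needed by any method.

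Our lower bound uses spillovers within clusters. It leaves open whether predetermined regressors permit a larger threshold. We have also not shown that $\hat\beta$ is efficient when $k/G$ has a positive limit.

## A Proofs of Results

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the positive semidefinite order.

We use the Efron–Stein inequality in the following form. If $X$ is a function of independent $\xi_1,\dots,\xi_G$ and each $X_g$ is a function of $\xi_{-g}$, then $\operatorname{Var}X\le\sum_gE(X-X_g)^2$.

### A.1 Proof of Theorem 2.1

(i) Let $\Pi$ be the $G\times G$ hat matrix of the cluster-level controls, and let $\bar x,\bar u$ be the vectors of cluster totals. Then

$$x'Mu=x'u-\tfrac12\bar x'\Pi\bar u,\qquad x'Mx=x'x-\tfrac12\bar x'\Pi\bar x .$$

The totals are centered, i.i.d. and independent of $\Pi$, with $E\bar x_g\bar u_g=1$ and $E\bar x_g^2=E(x_{g1}^2+x_{g2}^2)=3$. Since $\operatorname{tr}\Pi=\|\Pi\|_F^2=k$, the two forms have means $-k/2$ and $3G-3k/2$, and variances $O(G)$.

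(ii) Put $t_g=x_{g1}u_{g1}+x_{g2}u_{g2}$, so that $Et_g=0$ and $Et_g^2=3$. Then $x'Mu=\sum_gt_g+O_p(1)$, which gives the normal limit.

The sample mean of $x$ tends to zero. The leave-cluster-out coefficients are consistent uniformly in $g$, because the largest contribution of a cluster to the normal equations is $o_p(G)$. Therefore

$$\hat V_{\rm LCOC}/G\to_pE[(t_g+\gamma\bar x_g)t_g]=3+\gamma E[(1+x_{g1})x_{g1}u_{g1}^2]=3+\gamma.\qquad\square$$

### A.2 Proof of Theorem 3.1

Let $b_h$ be any square integrable function of $A$ and $(z_g^*)_{g\in A}$ that vanishes when $h\notin A$. We show that $E^*\sum_hb_hu_h^*$ is centered and that

$$E\Big(E^*\sum_hb_hu_h^*\Big)^2\le\frac{p\rho}{1-p}\sum_hEb_h^2.\tag{A.1}$$

The theorem is the case $b=\hat v$.

For $h\notin A$, let $f_h(z)$ be the value $b_h$ would take if $h$ were added to $A$ with $z_h^*=z$. Since $A\setminus\{h\}$ is independent of the event $h\in A$,

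$$E^*\sum_hb_hu_h^*=\frac p{1-p}E^*\sum_{h\notin A}m_h(f_h).$$

Given $A$ and $(z_g^*)_{g\in A}$, the terms of the last sum are independent and centered. Now apply Jensen's inequality, Assumption 2 and the identity $E[1\{h\notin A\}f_h(z_h^*)^2]=\frac{1-p}pEb_h^2$. $\square$

### A.3 Proofs of Theorems 3.2 and 3.3

#### A.3.1 Notations and Lemmas

Assumptions 1–3 are in force. Put $\nu^2=\rho\bar R$, and take $G$ large enough that $\epsilon\le1$.

For a function $f$ of $\pi$, let $f^{-g}$ be $f$ with $\pi_g$ set to zero. Define $\Delta_gf=f-f^{-g}$ and $\Delta_I=\prod_{g\in I}\Delta_g$. The operators $\Delta_g$ commute, satisfy $\Delta_g^2=\Delta_g$, and preserve multilinearity, by which we mean being affine in each coordinate.

**Lemma A.1.** *Let $\pi\in[0,q]^G$ and $q<q'\le1$. Let $\pi'$ have independent entries in $\{0,q'\}$ with mean $\pi$. For $f$ with values in a Euclidean space, put $\bar f(\pi)=Ef(\pi')$. Then $\bar f$ is multilinear, and $\bar f=f$ if $f$ is multilinear. With $C$ depending only on $q/q'$:*

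(a) *$\sum_{1\le|I|\le3}\|\Delta_I\bar f\|^2\le CE\|f(\pi')-\bar f(\pi)\|^2$, in the Euclidean norm.*

(b) *If $f\succeq0$, then $\bar f^{-g}\preceq C\bar f$.*

*Proof.* The first claims follow from independence. Put $\ell_g=1\{\pi_g'=0\}/(1-\pi_g/q')\in[0,C]$. Then $\bar f^{-g}=E[f\ell_g]$, which gives (b). Also $\Delta_I\bar f=E[f\prod_{g\in I}(1-\ell_g)]$. These products are centered and orthogonal, with second moments at most $C^{|I|}$. Bessel's inequality gives (a). $\square$

Call a random $\pi$ *admissible* if it is independent of the data and the representatives, and its entries are i.i.d. with mean $p$ and finitely many values in $[0,q]$, for a constant $q<1$. Constants below may depend on $q$. A set $A$ drawn with admissible probabilities has the same unconditional law as in Section 3.

The *refinement* $\pi'$ of $\pi$ is drawn given $\pi$ as in Lemma A.1, with $q'=(1+q)/2$. It is again admissible. The draw of $A$ given $\pi$ is the case $q'=1$ of the lemma.

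Let $Z=(z_g^*)_{g\le G}$. Define the multilinear functions

$$a(\pi)=E[\hat v\mid Z,\pi],\qquad U_h(\pi)=E^*_\pi[\hat v_hu_h^*],\qquad U(\pi)=\sum_hU_h(\pi),$$

and the $G\times G$ matrices

$$\tilde H_h=(\Delta_l\Delta_ga_h)_{l,g},\quad H_h=(\Delta_l\Delta_gU_h)_{l,g},\quad H=\sum_hH_h,\quad B=(\Delta_lU_g)_{l,g}.$$

None of these depends on cluster $g$ when $\pi_g=0$.

Entry by entry, $H_h=m_h(f)$, where $f$ is determined by $(D_{-h},\pi)$ and $f(z_h^*)=E[\tilde H_h\mid D_{-h},\pi,z_h^*]$. Assumptions 1 and 2 and Jensen's inequality therefore give

$$\begin{gathered}E[H_h\mid D_{-h},\pi]=0,\qquad E[H_h^2\mid D_{-h},\pi]\preceq\rho E[\tilde H_h^2\mid D_{-h},\pi],\\ E\|H_h\|_F^4\le\rho^2E\|\tilde H_h\|_F^4.\end{gathered}\tag{A.2}$$

For the second claim, apply Assumption 2 to each coordinate of $H_hb$, with $b$ fixed. For the third, apply it to $\langle H_h,\Xi\rangle$ and average over a standard Gaussian matrix $\Xi$. Note that $U_h$ is the $(h,h)$ entry of $H_h$.

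The next lemma is the only one that uses the geometry of least squares.

**Lemma A.2.** *Let $\pi$ be admissible, $\mu=E[R\mid Z,\pi]$ and $\varsigma^2=\operatorname{Var}(R\mid Z,\pi)$. Then*

$$\sum_h\|\tilde H_h\|_F^2\le C\mu,\qquad\sum_h\|\tilde H_h\|_F^4\le C\varsigma^2,\qquad\Big\|\sum_h\tilde H_h^2\Big\|\le C\varsigma .$$

*Moreover, $E\mu^2\le2\bar R^2$ and $E\varsigma^2\le\epsilon^2\bar R^2$.*

*Proof.* The last two bounds follow from Assumption 3. Lemma A.1(a) gives $\|\tilde H_h\|_F^2\le CE[\hat v_h^2\mid Z,\pi]$, which proves the first inequality.

The range of $M_{A\setminus h}$ is contained in that of $M_A$, so $M_A-M_{A\setminus h}$ is an orthogonal projection. The $h$th coordinate of $M_{A\setminus h}x^*$ is zero. Thus

$$\hat v_h^2\le\|(M_A-M_{A\setminus h})x^*\|^2=x^{*\prime}M_Ax^*-x^{*\prime}M_{A\setminus h}x^* .$$

Hence $\|\tilde H_h\|_F^2\le C\Delta_h\mu$. Lemma A.1(a) gives $\sum_h(\Delta_h\mu)^2\le C\varsigma^2$, proving the second inequality.

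For the third, let $\bar M=E[M_A\mid Z,\pi]$, so that $a=\bar Mx^*$ and $\Delta_l\bar M\succeq0$. For $b\in\mathbb R^G$ with $\|b\|\le1$, put $L_b=\sum_lb_l\Delta_l\bar M$. By Cauchy–Schwarz and Lemma A.1(a), for any vector $e$ determined by $(Z,\pi)$,

$$e'L_be\le C\operatorname{Var}(e'M_Ae\mid Z,\pi)^{1/2}.$$

Suppose $b\ge0$, so that $L_b\succeq0$. Unit vectors $e$ give $\|L_b\|\le C$, and $e=x^*$ gives $x^{*\prime}L_bx^*\le C\varsigma$. Therefore

$$\|L_bx^*\|^2\le\|L_b\|\,x^{*\prime}L_bx^*\le C\varsigma .$$

The final bound extends to general $b$ by taking positive and negative parts. We apply it at the refinement $\pi'$. Since $L_bx^*$ is multilinear in $\pi$, Lemma A.1(a) yields

$$b'\sum_h\tilde H_h^2\,b=\sum_g\|\Delta_g(L_bx^*)\|^2\le CE\big[\|L_b(\pi')x^*\|^2\mid Z,\pi\big]\le CE[\varsigma(\pi')\mid Z,\pi]\le C\varsigma .$$

The last step uses Jensen's inequality and the law of total variance. $\square$

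We now pass from the representatives to the full clusters.

**Lemma A.3.** *Let $\pi$ be admissible. Let $\psi(X)$ be either $\operatorname{tr}X^2$ or $X^2$, and put $N_h=E[\psi(H_h(\pi'))\mid D,\pi]$ and $N=\sum_hN_h$. Then $EN^2\le C\nu^4$ in the first case, and $E\|N\|_F^2\le C\epsilon\nu^4$ in the second. Consequently $\Psi=\sum_hH_h(\pi)^2$ satisfies*

$$E(\operatorname{tr}\Psi)^2\le C\nu^4,\qquad E\|\Psi\|^2\le C\epsilon\nu^4 .$$

*Proof.* Treat scalars as $1\times1$ matrices. Define $\tilde N_h$ and $\tilde N$ in the same way from $\tilde H_h$. For all $g,h$,

$$\langle N_g,N_h\rangle=\langle N_g,N_h^{-g}\rangle+\langle N_g^{-h},N_h\rangle-\langle N_g^{-h},N_h^{-g}\rangle+\langle\Delta_hN_g,\Delta_gN_h\rangle .$$

The subtracted term is nonnegative. Summing over $g,h$ gives

$$\|N\|_F^2\le2\sum_g\langle N_g,N^{-g}\rangle+\sum_{g,h}\|\Delta_hN_g\|_F^2 .$$

The matrix $N^{-g}\succeq0$ is determined by $(D_{-g},\pi)$. By (A.2) and Lemma A.1(b),

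$$E\langle N_g,N^{-g}\rangle\le\rho E\langle\tilde N_g,N^{-g}\rangle\le C\rho E\langle\tilde N_g,N\rangle .$$

By Lemma A.1(a), (A.2) and Lemma A.2, the double sum has mean at most $C\sum_gE\|H_g(\pi')\|_F^4\le C\epsilon^2\nu^4$. This fourth moment bound also shows that $E\|N\|_F^2$ is finite. Hence

$$E\|N\|_F^2\le C\rho\,(E\|\tilde N\|_F^2)^{1/2}(E\|N\|_F^2)^{1/2}+C\epsilon^2\nu^4,$$

and so $E\|N\|_F^2\le C\rho^2E\|\tilde N\|_F^2+C\epsilon^2\nu^4$.

Apply Jensen's inequality and Lemma A.2 at $\pi'$. In the first case $E\tilde N^2\le CE\mu^2\le C\bar R^2$. In the second, the inequality $\|X\|_F^2\le\|X\|\operatorname{tr}X$ for $X\succeq0$ gives $E\|\tilde N\|_F^2\le CE[\varsigma\mu]\le C\epsilon\bar R^2$.

Finally, $H_h(\pi)=E[H_h(\pi')\mid D,\pi]$, so $\psi(H_h(\pi))\preceq N_h$. This gives the bounds on $\Psi$. $\square$

**Lemma A.4.** *For admissible $\pi$, $EU(\pi)^4\le C\nu^4$.*

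*Proof.* Write $U_h=\pi_hY_h$, where $Y_h$ is multilinear and does not involve $\pi_h$. With $\ell_h$ as in Lemma A.1,

$$U(\pi)=E\Big[\sum_h\pi_h\ell_hY_h(\pi')\,\Big|\,D,\pi\Big].$$

Condition on $\pi$, $\pi'$ and the clusters with $\pi_g'>0$. The nonzero summands have $\pi_h'=0$, so they are then independent and centered. Such variables satisfy $E(\sum X_h)^4\le3E(\sum X_h^2)^2$. With every $Y$ evaluated at $\pi'$, we obtain

$$\begin{aligned}EU(\pi)^4&\le C\sum_{g,h}E[1\{\pi_g'=\pi_h'=0\}Y_g^2Y_h^2]\\&\le C\sum_{g,h}E[(Y_g^{-h})^2(Y_h^{-g})^2]\le Cp^{-2}\sum_{g,h}E[\pi_g'(Y_g^{-h})^2\,\pi_h'(Y_h^{-g})^2].\end{aligned}$$

The last step holds because $Y_g^{-h}Y_h^{-g}$ is independent of $(\pi_g',\pi_h')$ and $E\pi_g'\pi_h'\ge p^2$.

Let $\pi''$ refine $\pi'$. Jensen's inequality and Lemma A.1(b) give

$$\pi_h'(Y_h^{-g})^2\le C\pi_h'E[Y_h(\pi'')^2\mid D,\pi']\le CE[U_h(\pi'')^2\mid D,\pi']\le CN_h(\pi'),$$

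where $N_h$ is the scalar version in Lemma A.3. Thus $EU(\pi)^4\le CEN(\pi')^2\le C\nu^4$. $\square$

**Lemma A.5.** *For admissible $\pi$,*

$$E\|B\|_F^4+E\|H\|_F^4\le C\nu^4,\qquad E\|B\|^4+E\|H\|^4\le C\epsilon^{1/4}\nu^4 .$$

*Proof.* Column $g$ of $B$ is column $g$ of $H_g$. Hence $BB'\preceq\Psi$, and Lemma A.3 gives both claims for $B$.

Put $K_h=\Delta_hH$ and $\Theta^2=\|H\|_F^2+\sum_h\|K_h\|_F^2$. By Lemma A.1(a), $\Theta^2\le CE[U(\pi')^2\mid D,\pi]$. Lemma A.4 then gives $E\Theta^4\le C\nu^4$.

Since $H-K_h$ does not depend on $D_h$, (A.2) implies

$$E\operatorname{tr}H^4=\sum_hE\operatorname{tr}\big[H_h\{H^3-(H-K_h)^3\}\big].$$

The braces expand into seven products. In the three with one factor $K_h$, the trace is at most $\|H_hH\|_F\|H\|\|K_h\|_F$ in absolute value, and $\sum_h\|H_hH\|_F^2\le\|\Psi\|\|H\|_F^2$. In the other four it is at most $\|H_h\|\Theta\|K_h\|_F^2$, and $\|H_h\|\le\|\Psi\|^{1/2}$. Summed over $h$, each of the seven is at most $\|\Psi\|^{1/2}\Theta^3$. By Hölder's inequality,

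$$E\|H\|^4\le E\operatorname{tr}H^4\le7(E\|\Psi\|^2)^{1/4}(E\Theta^4)^{3/4}\le C\epsilon^{1/4}\nu^4.\qquad\square$$

**Lemma A.6.** *Let $\pi^{(1)},\dots,\pi^{(J)}$ be admissible, with $J$ fixed. Suppose the rows $(\pi_g^{(j)})_{j\le J}$ are i.i.d. and independent of $D$. For fixed $c_j$, put $S=\nu^{-1}\sum_jc_jU(\pi^{(j)})$. Then, locally uniformly in $t$,*

$$Ee^{itS}-e^{-t^2ES^2/2}\to0 .$$

*Proof.* In this proof, let $S_g$, $B$ and $H$ be the same linear combinations of $U_g$, $B$ and $H$, and let $\Delta_g$ act on all the $\pi^{(j)}$ at once. By Lemma A.5, $\|B\|_F$ and $\|H\|_F$ are bounded in $L^4$, while $\|B\|$ and $\|H\|$ tend to zero in $L^4$.

Let $\xi_g$ consist of $D_g$ and row $g$ of the probabilities. The $\xi_g$ are independent, $E[S_g\mid\xi_{-g}]=0$, and $S^{-g}$ is a function of $\xi_{-g}$. Define

$$\Lambda=\sum_gS_g\Delta_gS=\sum_gB_{gg}H_{gg},$$

so that $E\Lambda=ES^2$. The function $\varphi(t)=Ee^{itS}$ satisfies $\varphi'(t)=i\sum_gE[S_g(e^{itS}-e^{itS^{-g}})]$. Taylor's formula gives

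$$|\varphi'(t)+tES^2\varphi(t)|\le|t|(\operatorname{Var}\Lambda)^{1/2}+t^2E\big[\|B\|\|H\|_F^2\big].$$

The last term tends to zero. Next,

$$\Delta_l\Lambda=\sum_g(B_{lg}H_{gg}+H_{lg}B_{gg}-B_{lg}H_{lg}).$$

Every row of $H$ has norm at most $\|H\|$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\Lambda\le3E\big[\|B\|^2\|H\|_F^2+2\|H\|^2\|B\|_F^2\big]\to0 .$$

Integrating the differential inequality from $\varphi(0)=1$ proves the lemma. $\square$

Let $\tau_d$ be the variance of the order-$d$ Hoeffding component of $U$ as a function of $D_1,\dots,D_G$. Then $\sigma^2=\sum_{d\ge1}\tau_d$. Put $\Phi^\circ(s)=\sum_d\tau_d\{(1+s)^d-1\}$.

**Lemma A.7.** *If the clusters are i.i.d., then $0\le E\Phi_\beta(s)-\Phi^\circ(s)=o(\nu^2)$ for each $s\in[0,s_0]$.*

*Proof.* Write $\pi[s]=p\omega$, so that $E\omega_g=1$ and $\operatorname{Var}\omega_g=s$. Let $E_g$ integrate out $D_g$. By multilinearity, $U(p\omega)$ equals $\prod_g\{1+(\omega_g-1)\Delta_g\}U$ evaluated at $p\mathbf 1$. Since $U^{-g}$ does not depend on $D_g$, the $g$th factor acts as

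$$E_g+\omega_g(1-E_g)+(\omega_g-1)E_g\Delta_g .$$

Expanding the product gives

$$U(p\omega)=\sum_{I\cap J=\emptyset}\ \prod_{g\in I}\omega_g\prod_{g\in J}(\omega_g-1)\,U_{I,J},$$

where $U_{I,J}$ depends only on $(D_g)_{g\in I}$ and is centered in each argument. The terms are orthogonal, so

$$EU(p\omega)^2=\sum_{I,J}(1+s)^{|I|}s^{|J|}EU_{I,J}^2 .$$

The left side equals $\sigma^2+E\Phi_\beta(s)$, and the terms with $J=\emptyset$ sum to $\sigma^2+\Phi^\circ(s)$. Put $\xi_g=(D_g,\omega_g)$ and $r_g=E[H_{gg}\mid\xi_{-g}]$, with $H$ evaluated at $p\omega$. By the same expansion, the terms with $g\in J$ sum to $sEr_g^2$. It remains to show that $\sum_gEr_g^2=o(\nu^2)$.

Write $\mathcal E_g=E[\,\cdot\mid\xi_{-g}]$. Since $H_{gg}-H_{hg}$ does not depend on $\xi_h$,

$$E\{(1-\mathcal E_h)H_{gg}\}^2\le EH_{hg}^2.\tag{A.3}$$

We use three bounds.

First, symmetry across clusters gives $\mathcal E_hr_g=\mathcal E_gr_h$. For $g\ne h$, (A.3) then yields $Er_gr_h=E(\mathcal E_hr_g)^2\ge Er_g^2-EH_{hg}^2$. Hence

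$$G\sum_gEr_g^2\le E\Big(\sum_gr_g\Big)^2+E\|H\|_F^2 .$$

Second, let $e_g=(1-\mathcal E_g)H_{gg}$. Then $Ee_ge_h=E[\{(1-\mathcal E_h)e_g\}\{(1-\mathcal E_g)e_h\}]\le EH_{hg}^2$ by (A.3). Hence $E(\sum_ge_g)^2\le E\|H\|_F^2$.

Third, $\sum_g(r_g+e_g)=\operatorname{tr}H$ is centered, and $\Delta_l\operatorname{tr}H=(H\mathbf 1)_l$. By Efron–Stein, $E(\operatorname{tr}H)^2\le GE\|H\|^2$.

Combining these bounds with $\|H\|_F^2\le G\|H\|^2$ gives $\sum_gEr_g^2\le5E\|H\|^2=o(\nu^2)$. $\square$

#### A.3.2 Main Proof

**Asymptotic normality.** Theorem 3.1 and Assumption 4 give $c\nu\le\sigma\le C\nu$. Lemma A.6 with $\pi=p\mathbf 1$ gives $U/\sigma\to_dN(0,1)$. Also $E\Gamma=\bar R$ and $\operatorname{Var}\Gamma\le\epsilon^2\bar R^2$. This proves Theorem 3.2.

**Concentration.** Take $(\pi^{(1)},\pi^{(2)})$ as in Lemma A.6, and let $(\pi^{(3)},\pi^{(4)})$ be an independent copy. Put $\delta_j=\{U(\pi^{(j)})-U\}/\nu$. By multilinearity $E[\delta_j\mid D]=0$, so the pairs $(\delta_1,\delta_2)$ and $(\delta_3,\delta_4)$ are uncorrelated. By Lemma A.6 and the Cramér–Wold device, they are independent Gaussian vectors in every subsequential limit. For bounded continuous $\chi$, therefore,

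$$\operatorname{Var}E[\chi(\delta_1\delta_2)\mid D]=\operatorname{Cov}\big(\chi(\delta_1\delta_2),\chi(\delta_3\delta_4)\big)\to0 .$$

Let $\chi$ truncate at $\pm K$. By Lemma A.4, the truncation error is at most $C/K$ in $L^1$. Letting $K\to\infty$ gives

$$E\big|E[\delta_1\delta_2\mid D]-E\delta_1\delta_2\big|\to0 .$$

Thus $\Phi_\beta(s)$ for each $s\le s_0$, and $\tilde\sigma^2(\beta)$ when $p<1/2$, differ from their means by $o(\nu^2)$ in $L^1$.

**Replacing $\beta$ by $\hat\beta$.** We have $S_{\hat\beta}(\pi)=U(\pi)-(\hat\beta-\beta)E^*_\pi R$. For admissible $\pi$, $E\operatorname{Var}(E^*_\pi R\mid D)\le\epsilon^2\bar R^2$. Since $\hat\beta-\beta=O_p(\nu/\bar R)$, the second term has conditional variance $O_p(\epsilon^2\nu^2)$.

For multilinear $f$, $\operatorname{Var}f(\pi[s])=\sum_{I\ne\emptyset}s^{|I|}\{\Delta_If(p\mathbf 1)\}^2$ increases in $s$. Cauchy–Schwarz therefore gives

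$$\sup_{s\le s_0}|\Phi_{\hat\beta}(s)-\Phi_\beta(s)|=o_p(\nu^2),\qquad\tilde\sigma^2(\hat\beta)-\tilde\sigma^2(\beta)=o_p(\nu^2).$$

**Theorem 3.3(ii).** Given $\pi[1]$, the variables $U(\pi[1])$ and $U(2p\mathbf 1-\pi[1])$ are centered and use disjoint sets of clusters. Their product has mean zero. Given $D$, each has mean $U$. Hence $E\tilde\sigma^2(\beta)=EU^2$. Consistency follows from the two preceding steps.

**Theorem 3.3(i).** By concentration and Lemma A.7, $E|\Phi_\beta(s)-\Phi^\circ(s)|=o(\nu^2)$ for each $s$. Both functions are nonnegative and increasing, with means $O(\nu^2)$ at $s_0$. By dominated convergence their difference is $o_p(\nu^2)$ in $L^1[0,s_0]$. It is uniformly $O_p(\nu^2)$, so the same holds in $L^2[0,s_0]$. Hence $\|\Phi_{\hat\beta}-\Phi^\circ\|_{L^2}=o_p(\nu^2)$.

Put $F(z)=\nu^{-2}\sum_d\tau_dz^d$ and $\hat F(z)=\nu^{-2}\sum_d\hat\tau_dz^d$. The true $\tau$ is feasible in Definition 3.2, so

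$$\int_0^{s_0}\big\{(\hat F-F)(1+s)-(\hat F-F)(1)\big\}^2ds\to_p0.\tag{A.4}$$

It suffices to show that $\hat F(1)-F(1)\to0$ for every deterministic sequence of nonnegative coefficients $\hat\tau$ along which this integral tends to zero.

Along such a sequence, the nonnegative increasing function $\hat F(1+s)-\hat F(1)$ is bounded in $L^2[0,s_0]$. It is therefore bounded at $s_1=s_0/2$. For $d\ge1$,

$$(1+s_1)^d\le(1+1/s_1)\{(1+s_1)^d-1\}.$$

So $\hat F$, and likewise $F$, is uniformly bounded on the complex disc $|z|<1+s_1$.

By Montel's theorem, every subsequence of $\hat F-F$ has a further subsequence that converges locally uniformly to an analytic function. By (A.4), the limit is constant on $[1,1+s_1)$, and hence on the disc. It vanishes at zero, so it vanishes at one. Thus $\hat\sigma^2-\sigma^2=o_p(\nu^2)$, and Slutsky's theorem completes the proof. $\square$

### A.4 Proof of Theorem 4.1

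(i) We have $\hat v=M_Av^*$. Conditioning on $A$ and the representatives' controls gives

$$\bar R\ge cE\operatorname{tr}M_A\ge c(p-\kappa)G .$$

Also $R\le\|v^*\|^2$, which has mean and variance $O(G)$. Hence $\bar R\le CG$ and $(R/G)^2$ is uniformly integrable. For Assumption 3 it now suffices to show that $R/G$ is within $o_p(1)$ of a nonrandom sequence.

Under (L), $|\sqrt R-\|M_AV\||\le\|Q\|=o_p(\sqrt G)$. Let $\Omega=\operatorname{diag}(E[V_g^2\mid w_g^*])$. Given $A$ and the representatives' controls, $V'M_AV$ has mean $\operatorname{tr}(M_A\Omega)$ and variance at most $C\|M_A\|_F^2\le CG$. Deleting a cluster changes $M_A$ by a projection of rank at most one, so it changes this trace by at most $C$. By Efron–Stein the trace has variance $O(G)$.

Under (N), fix $\lambda>0$ and define

$$R_\lambda=\min_b\Big\{\sum_{g\in A}(v_g^*-b'w_g^*)^2+\lambda G\|b\|^2\Big\}.$$

Let $b_{-g}$ be the minimizer without cluster $g$. It is independent of that cluster and satisfies $\|b_{-g}\|^2\le\|v^*\|^2/(\lambda G)$. Restoring the cluster raises the minimum by at most $(v_g^*-b_{-g}'w_g^*)^2$. Efron–Stein gives $\operatorname{Var}R_\lambda\le C(1+\lambda^{-2})G$.

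The eigenvalue condition shows that the unpenalized minimizer $\hat b$ has norm $O_p(1)$. Since $0\le(R_\lambda-R)/G\le\lambda\|\hat b\|^2$, the claim follows on letting $\lambda\to0$ slowly.

(ii) By (A.2), $E[U_h\mid D_g]=0$ for $h\ne g$. Thus $E[U\mid D_g]=m_g(f_g)$, where $f_g(z_g^*)=E[\hat v_g\mid z_g^*]$. These projections are orthogonal, so $\sigma^2\ge c\rho\sum_gEf_g(z_g^*)^2$. By Cauchy–Schwarz,

$$\bar R=\sum_gE[f_g(z_g^*)v_g^*]\le\Big(CG\sum_gEf_g(z_g^*)^2\Big)^{1/2}.$$

Hence $\sigma^2\ge c\rho\bar R^2/G\ge c\rho\bar R$.

(iii) Put $b_g=1\{g\in A\}v_g^*-\hat v_g$. This is the vector of fitted values from regressing $v^*$ on the controls in the subsample.

Under (L), $E\|b\|^2\le2E\|Q\|^2+Ck=o(G)$. Under (N), $E\|\sum_{g\in A}w_g^*v_g^*\|^2\le CGk$, so $\|b\|^2=O_p(k)$. Since $\|b\|^2\le\|v^*\|^2$, uniform integrability again gives $E\|b\|^2=o(G)$.

By (A.1),

$$U=p\sum_gn_g^{-1}\sum_{i\in g}v_iu_i+o_p(\sqrt{\rho G}).$$

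Moreover, $\bar R=p\sum_gEv_g^{*2}-E\|b\|^2$, $\Gamma/\bar R\to_p1$ and $U=O_p(\sqrt{\rho G})$. Dividing by $\Gamma$ gives the expansion. $\square$

### A.5 Proof of Theorem 4.2

We describe one cluster. Let $x_1,\dots,x_T$, $e_1,\dots,e_T$, $\mu_1$ and the entries of $\zeta\in\mathbb R^{k-1}$ be independent standard normal variables. For $0<\theta\le1/(2\sqrt T)$, let $\phi\in[1/2,1]$ solve $\phi(1-\phi)=(T-1)\theta^2$. Set

$$y_t=\theta x_t+\mu_1+e_t,\qquad\mu_0=\phi\mu_1+\theta\sum_{t=1}^Tx_t .$$

For $j\in\{0,1\}$ and $b\in\mathbb R^{k-1}$, model $(j,b)$ has

$$w_t=(\zeta',\ \mu_j+b'\zeta)',\qquad\beta=j\theta,\qquad\gamma=(-b',1)'.$$

For $j=1$ the error is $e_t$. For $j=0$ it is $u_t=y_t-\mu_0$, which is independent of $\zeta$ and satisfies

$$Eu_tx_t=\theta-\theta=0,\qquad Eu_t\mu_0=\theta^2+\phi-\phi^2-T\theta^2=0 .$$

By joint normality, $u_t$ is independent of $z_t$ in both models. Also $\operatorname{Var}(x_t\mid w_t)\ge1-1/T$ and $\operatorname{Var}y_t=2+\theta^2$. The independent noise $e$ gives the required lower bound on the error covariance. All these models therefore belong to $\mathcal P(T,k)$.

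Let $P_j$ be the law of the whole sample when $b\sim N(0,\lambda I)$ is drawn once for all clusters. The variables $(x,y,\zeta)$ have the same law under $P_0$ and $P_1$. Given them, a cluster's $\mu_j$ is normal with mean $\bar\mu_j$ and variance $\varsigma_j^2$, where

$$\bar\mu_1=\frac{\sum_t(y_t-\theta x_t)}{T+1},\quad\bar\mu_0=\phi\bar\mu_1+\theta\sum_tx_t,\quad\varsigma_1^2=\frac1{T+1},\quad\varsigma_0=\phi\varsigma_1 .$$

Let $K$ be the $G\times G$ Gram matrix of the vectors $\zeta$. Under $P_j$, the $G$ values of the last control are conditionally normal with means $\bar\mu_j$ and covariance matrix $\varsigma_j^2I+\lambda K$.

Diagonalize $K$. As $\lambda\to\infty$, only its null space contributes to the Kullback–Leibler divergence. That space has dimension $d=\max(G-k+1,0)$. The differences $\bar\mu_0-\bar\mu_1$ are centered, i.i.d. across clusters and independent of $K$. The conditional divergence is dominated by its value at $\lambda=0$, so

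$$\lim_{\lambda\to\infty}\mathrm{KL}(P_1\|P_0)=d\Big\{\log\phi+\frac1{2\phi^2}-\frac12+\frac{E(\bar\mu_0-\bar\mu_1)^2}{2\phi^2\varsigma_1^2}\Big\}\le C_Td\,\theta^2 .$$

The inequality uses $1-\phi\le2T\theta^2$.

Take $\theta=2c_T/\sqrt{\max(G-k,1)}$ with $c_T$ small, and then $\lambda$ large, so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then satisfies

$$P_0(|\check\beta|\ge\theta/2)+P_1(|\check\beta-\theta|\ge\theta/2)\ge\tfrac12 .$$

One of the two probabilities is at least $1/4$. It is an average over models in $\mathcal P(T,k)$, so the supremum over that class is at least $1/4$. $\square$
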